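# The Role of Non-Microergodic Parameters for Likelihood Inference in Geostatistics

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random field is sampled ever more densely in a bounded region, some parameters can be learned exactly and others, such as the Matérn range in low dimensions, cannot. Stein conjectured that estimating the second kind by maximum likelihood does not change the asymptotic behaviour of the estimator of the first. We prove this for nested designs without assuming Gaussianity, stationarity or asymptotic normality. The law of the data must be Hölder continuous in the unlearnable parameter, which ranges over a compact convex Euclidean set. The models in which that parameter is known must satisfy conditions of Ibragimov–Has'minskii type. The likelihood then factorizes asymptotically at almost every parameter value, and we characterize the exceptions. A version for normalized profile likelihoods needs only consistent estimability in place of the second assumption. For stationary Gaussian models with temperate, mutually comparable spectral densities that are linear in the learnable parameter, we obtain the conjecture on every design that makes this parameter microergodic. The nuisance may then be an arbitrary function within a square integrable envelope. Finally, we show that without conditions of this kind the conjecture is false, even for an infinitely differentiable stationary Gaussian family.

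## 1 Introduction

Geostatistical data usually come from one realization of a random field on a bounded region, and the fitted model usually has more parameters than such a realization can determine. The standard example is the Gaussian field on $\mathbb R^d$ with Matérn spectral density

$$f(\omega)=c\,(\rho^{-2}+|\omega|^2)^{-\nu-d/2}. \tag{1}$$

Zhang (2004) showed that for $d\le3$, changing the range $\rho$ with $c$ and $\nu$ held fixed gives an equivalent measure. No estimator of $\rho$ is therefore consistent under infill asymptotics.

Stein (1999, p. 175) proposed writing the parameter of any such model as $(\phi,\tau)$. Different values of the microergodic parameter $\phi$ give orthogonal measures, while different values of $\tau$ give equivalent ones. He conjectured that the maximum likelihood estimator of $\phi$ behaves asymptotically as it would if $\tau$ were known. Crowder (1976) had earlier studied parameters with bounded information in dependent data.

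Most evidence for the conjecture concerns particular models. Ying (1991) and Chen et al. (2000) treated the exponential covariance on an interval. Kaufman & Shaby (2013) proved the conjecture for (1) with known $\nu$ and $d\le3$, by showing that the closed-form estimator of $c$ is monotone in $\rho$. Bevilacqua et al. (2019) treated generalized Wendland models, and Li (2022) obtained a Bayesian counterpart for (1).

The most general result we know is that of Castruccio (2026). It gives efficiency of the joint estimator for stationary Gaussian models whose spectral density has a power-law expansion. It assumes a compact nuisance set, a nonsingular limit for the normalized information, and local and global regularity of the likelihood. These assumptions are verified there for several designs without large gaps.

We take a different route. A parameter that can be estimated consistently is a function of the future observations, so estimating it is a prediction problem. Equivalent measures eventually make the same predictions (Blackwell & Dubins, 1962). A function-valued version of this fact controls the profile likelihood, with no reference to the form of the model. Our results, all for nested designs, are as follows.

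* If $\phi$ is consistently estimable, its posterior distributions with $\tau$ known and unknown merge at almost every $\phi$. Under a Hölder condition in $\tau$, the same is true of the normalized profile likelihood (Theorem 1).
* If the Hölder condition holds and the models with known $\tau$ satisfy conditions of Ibragimov–Has'minskii type, Stein's conjecture holds at almost every $\phi$ (Theorem 2 and Corollary 1). For stationary Gaussian models satisfying a spectral condition, no interior point of local asymptotic normality is exceptional (Theorem 3).
* For stationary Gaussian models that are linear in $\phi$, with temperate and mutually comparable spectral densities, microergodicity is the only requirement on the design. The parameter $\tau$ may be any function within a square integrable envelope (Theorem 4).
* Smoothness of the spectral density and compactness of the nuisance set do not suffice. The joint estimator can converge arbitrarily slowly along a subsequence when the rate with known $\tau$ is $n^{-1/2}$ (Theorem 5).

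## 2 Asymptotic Theory for General Models

### 2.1 Preliminaries

Let $Y_1,Y_2,\ldots$ be the observations and $\mathcal F_n=\sigma(Y_1,\ldots,Y_n)$. Random or sequentially chosen sites may be included in the $Y_i$. Let $P_{\phi,\tau}$ be the law of the whole sequence and $P^n_{\phi,\tau}$ its restriction to $\mathcal F_n$. The parameters lie in Polish spaces $\Phi$ and $\mathcal T$.

We assume that the likelihood $L_n(\phi,\tau)$ is positive and continuous, and that $P_{\phi,\tau}$ and $P_{\phi,\tau'}$ are equivalent for all $\phi,\tau,\tau'$. The true law is $P_0=P_{\phi_0,\tau_0}$, and we write

$$\Lambda_n(\phi,\tau)=\frac{L_n(\phi,\tau)}{L_n(\phi_0,\tau_0)},\qquad W_n^\phi(\tau)=\frac{L_n(\phi,\tau)}{L_n(\phi,\tau_0)},\qquad W(\tau)=\frac{dP_{\phi_0,\tau}}{dP_0}.$$

Constants $C$ do not depend on $n$ and may change from line to line.

For measures $P,Q$ with densities $p,q$, let $\mathcal A(P,Q)=\int(pq)^{1/2}$ be the affinity and $H=(2-2\mathcal A)^{1/2}$ the Hellinger distance. If $P$ and $Q$ are equivalent, put

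$$\Delta(P,Q)=\min\Big[1,\ \inf\big\{t>0:E_P\exp(|\log dQ/dP|/t)\le2\big\}\Big].$$

Otherwise put $\Delta(P,Q)=1$.

**Lemma 1.**

1. *Applying the same Markov kernel to $P$ and $Q$ does not increase $\Delta$.*
2. *For $m\ge2$, $(\int|p^{1/m}-q^{1/m}|^m)^{1/m}\le C_m\Delta(P,Q)$.*
3. *For laws of Gaussian vectors or sequences, $\Delta\le CH$ with a universal constant.*

*Proof.* Part 1 is Jensen's inequality, since $\max(w^{1/t},w^{-1/t})$ is convex in $w$ for $t\le1$.

In part 2 the left side is at most 2, so we may suppose $\Delta\le1/2$. With $w=dQ/dP$, the integral is at most $E_P\{\max(1,w)|\log w|^m\}$. The Cauchy–Schwarz inequality gives the bound.

For part 3 in finite dimensions, an affine map reduces to $P=N(0,I)$ and $Q=N\{\mu,\mathrm{diag}(1+b_i)\}$. Then

$$-\log\mathcal A(P,Q)=\sum_i\Big\{\frac12\log\frac{1+b_i/2}{(1+b_i)^{1/2}}+\frac{\mu_i^2}{8+4b_i}\Big\}. \tag{2}$$

Only small $H$ need be considered, and then $\sum(b_i^2+\mu_i^2)\le CH^2$. Thus $\log w$ is a quadratic polynomial in Gaussian variables with $L^2$ norm at most $CH$. By hypercontractivity its $L^k$ norm is at most $CkH$, which proves the claim. For sequences, use the Feldman–Hájek dichotomy, martingale convergence and Fatou's lemma. See Bogachev (1998) for the Gaussian facts. ∎

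**Condition 1.** The set $\mathcal T\subset\mathbb R^q$ is compact and convex. For some $0<\alpha\le1$ and all $\phi,\tau,\tau'$,
$$\Delta(P_{\phi,\tau},P_{\phi,\tau'})\le C|\tau-\tau'|^\alpha .$$

For Gaussian models this is Hölder continuity in Hellinger distance. If it holds for a latent field, it holds for any data generated from that field by a mechanism not involving $\tau$.

Under Condition 1, any two points of $\mathcal T$ are joined by a bounded number of steps with $\Delta\le1/2$. Each step satisfies $Q(F)\le\{2P(F)\}^{1/2}$ for all events $F$. Hence, for some $\kappa>0$,

$$P_{\phi,\tau}(F)\le2P_{\phi,\tau_0}(F)^\kappa,\qquad E_{\phi,\tau_0}\big[W_n^\phi(\tau)1\{W_n^\phi(\tau)>t\}\big]\le2t^{-\kappa}. \tag{3}$$

The second inequality follows from the first and Markov's inequality.

We also use Kolmogorov's chaining bound. Let $X$ be a process indexed by a subset of a ball of radius $R\ge1$ in $\mathbb R^k$. Suppose $\|X(x)-X(x')\|_{L^m}\le K|x-x'|^\alpha$ with $m\ge2k/\alpha$. Then $X$ has a continuous version, and

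$$\Big\|\sup_{|x-x'|\le\epsilon}|X(x)-X(x')|\Big\|_{L^m}\le C_{k,\alpha,m}K(R\epsilon)^{\alpha/2}. \tag{4}$$

Under Condition 1, Lemma 1 lets us apply this to $W^{1/m}$. We may therefore take $W$ continuous, with $E_0\sup W<\infty$. Note that $\sup W\ge W(\tau_0)=1$.

### 2.2 Posterior Distributions and Profile Likelihoods

Fix $\tau_0$ and a probability measure $\pi$ on $\Phi$. Call $\phi$ *recoverable* if some measurable function of $(Y_1,Y_2,\ldots)$ equals $\phi$ almost surely under $P_{\phi,\tau_0}$, for $\pi$-almost every $\phi$. This holds whenever there is a consistent estimator with $\tau_0$ known.

Let $\Pi_n$ be the probability measure proportional to $L_n(\phi,\tau_0)\pi(d\phi)$.

**Theorem 1.** *Suppose $\phi$ is recoverable. Let $\Pi_n^*$ be the probability measure proportional to $L_n^*(\phi)\pi(d\phi)$, where either*

1. *$L_n^*(\phi)=\int L_n(\phi,\tau)\lambda(d\tau\mid\phi)$ for a probability kernel $\lambda$, or*
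2. *$L_n^*(\phi)=\sup_\tau L_n(\phi,\tau)$ and Condition 1 holds.*

*Then, for $\pi$-almost every $\phi_0$, the total variation distance between $\Pi_n^*$ and $\Pi_n$ tends to zero almost surely under $P_0$.*

*Proof.* As in Doob (1949), work under the joint law $\mathbb P=\pi(d\phi)P_{\phi,\tau_0}(dy)$. Put $\mathcal G_n=\sigma(\phi)\vee\mathcal F_n$. Recoverability says that $\mathcal G_\infty=\mathcal F_\infty$ up to null sets.

Let $X$ be an integrable random element of a separable Banach space. Put $X_n=E(X\mid\mathcal G_n)$ and $\bar X_n=E(X\mid\mathcal F_n)$. By martingale convergence, $\bar X_n\to X$ almost surely. For $j\le n$, subtracting $\bar X_j$ from both terms and using Jensen's inequality gives

$$E(\|X_n-\bar X_n\|\mid\mathcal F_n)\le2E(\|X-\bar X_j\|\mid\mathcal F_n).$$

As $n\to\infty$ the right side tends to $2\|X-\bar X_j\|$, which tends to zero with $j$. So the left side tends to zero almost surely. It is an integral against $\Pi_n$, the conditional law of $\phi$ given $\mathcal F_n$.

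In case 1, let $X$ be the density of $\pi(d\phi)\int P_{\phi,\tau}(dy)\lambda(d\tau\mid\phi)$ with respect to $\mathbb P$. Equivalence gives $X>0$, and $X_n=L_n^*(\phi)/L_n(\phi,\tau_0)$. As a function of $\phi$, this ratio therefore approaches a positive constant in $L^1(\Pi_n)$. Normalizing gives the result.

In case 2, let $X\in C(\mathcal T)$ be the continuous version of the density of $\pi(d\phi)P_{\phi,\tau}(dy)$ with respect to $\mathbb P$. It exists and is integrable by Lemma 1 and (4). Now $X_n=W_n^\phi$. Thus, for almost every $\phi_0$,

$$\int\sup_\tau|W_n^\phi(\tau)-W(\tau)|\,\Pi_n(d\phi)\to0\quad\text{almost surely under }P_0. \tag{5}$$

So $L_n^*(\phi)/L_n(\phi,\tau_0)$ approaches $\sup W\ge1$ in $L^1(\Pi_n)$, and we normalize again. ∎

Case 1 can also be deduced from the theorem of Blackwell & Dubins (1962), whose relevance to prediction is discussed by Stein (1999, Chapter 4). It includes fixing $\tau$ at a wrong value. The uniform statement (5) is what we need for maximum likelihood. Neither case requires $\phi$ to be finite-dimensional or its rate of estimation to be known.

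### 2.3 Maximum Likelihood Estimation

To pass from integrals to maximizers, we use conditions of the kind introduced by Ibragimov & Has'minskii (1981, Section I.5). They compare only measures with the same value of $\tau$.

**Condition 2 (at $\phi_0$).** The set $\Phi\subset\mathbb R^p$ is compact and convex, with nonempty interior. There are invertible matrices $\delta_n\to0$ and a constant $\beta\ge0$ such that the following hold for large $n$, where $u=\delta_n^{-1}(\phi-\phi_0)$ and $u'=\delta_n^{-1}(\phi'-\phi_0)$.

(a) For all $\phi,\phi',\tau$, $\ \Delta(P^n_{\phi,\tau},P^n_{\phi',\tau})\le C(1+|u|+|u'|)^\beta|u-u'|^\alpha$.

(b) For all $\phi$ and every $N$, $\ \mathcal A(P^n_{\phi,\tau_0},P^n_0)\le C_N(1+|u|)^{-N}$.

The matrices and constants may depend on $\phi_0$. Coordinates may converge at different rates, and the likelihood need not be differentiable.

Call a sequence $\phi_n$ *local* if $\delta_n^{-1}(\phi_n-\phi_0)$ is bounded. For $n\le\infty$, write $\mathcal A_n(\phi,\tau)=\mathcal A(P^n_{\phi,\tau},P^n_{\phi,\tau_0})$. We study the factorization

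$$\sup_{\phi\in\Phi,\ \tau\in\mathcal T}\big|\Lambda_n(\phi,\tau)-\Lambda_n(\phi,\tau_0)W(\tau)\big|\to0\quad\text{in }P_0\text{-probability}. \tag{6}$$

**Theorem 2.** *Assume Condition 1 and fix $\tau_0$.*

1. *If Condition 2 holds at Lebesgue-almost every $\phi_0$, then (6) holds at Lebesgue-almost every $\phi_0$.*
2. *At any $\phi_0$ where Condition 2 holds, (6) holds if and only if*
$$\mathcal A_n(\phi_n,\tau)\to\mathcal A_\infty(\phi_0,\tau)\quad\text{for every }\tau\text{ and every local sequence }\phi_n. \tag{7}$$

*Proof.* *Step 1: equicontinuity and tails.* Take $m\ge2(p+q)/\alpha$ and regard $\Lambda_n^{1/m}$ as a function of $(u,\tau)$. By Lemma 1, the two conditions and (4), its modulus of continuity at distance $\epsilon$ on $\{|u|\le2R\}\times\mathcal T$ has $L^m(P_0)$ norm at most $CR^{\beta+1}\epsilon^{\alpha/2}$. Since $\Lambda_n(\phi_0,\tau_0)=1$, the fields $\Lambda_n$ are bounded in probability and stochastically equicontinuous on bounded sets.

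Let $a=\mathcal A(P^n_{\phi,\tau_0},P^n_0)$ and $F=\{\Lambda_n(\phi,\tau_0)\le1\}$. Both $P_0(F^c)$ and $P_{\phi,\tau_0}(F)$ are at most $a$. By (3),

$$P_0\{\Lambda_n(\phi,\tau)>x\}\le a+x^{-1}P_{\phi,\tau}(F)\le a+2a^\kappa/x.$$

On the shell $\{R\le|u|\le2R\}\times\mathcal T$, take $\epsilon=R^{-s}$. For a large fixed $s$, the modulus of continuity exceeds $R^{-(p+1)/m}/2$ with probability at most $C/R$. An $\epsilon$-net of the shell has size polynomial in $R$. Apply the last display on the net with $x=2^{-m}R^{-p-1}$, use Condition 2(b), and sum over dyadic shells. This gives

$$P_0\Big\{\sup_\tau\Lambda_n(\phi,\tau)\le(2/|u|)^{p+1}\text{ whenever }|u|\ge R\Big\}\ge1-C/R. \tag{8}$$

Let $\Xi_n(u,\tau)$ be the difference in (6). It is stochastically equicontinuous on bounded sets. By (8), it suffices to prove (6) on such sets.

*Step 2: part 1.* By (8), the maximum likelihood estimator with $\tau_0$ known is consistent almost everywhere. Hence (5) holds with $\pi$ uniform on $\Phi$. It reads

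$$\frac{\int\sup_\tau|\Xi_n(u,\tau)|\,du}{\int\Lambda_n(\phi_0+\delta_nu,\tau_0)\,du}\to0.$$

The denominator is $O_p(1)$ by Step 1, so the numerator is $o_p(1)$. Almost every $\phi_0$ is interior, and then the domain of $u$ eventually contains any given ball. Equicontinuity turns convergence of the integral into uniform convergence on bounded sets.

*Step 3: sufficiency of (7).* By Step 1, it is enough to show that $\Xi_n\to0$ in probability along each local sequence, for each fixed $\tau$. We suppress $\tau$.

Under $P_{\phi,\tau_0}$, the sequence $W_n^\phi$ is a martingale with $E(W_n^\phi)^{1/2}=\mathcal A_n(\phi)$. For $j\le n$, put

$$V=E\big[\{1-(W_n^\phi/W_j^\phi)^{1/2}\}^2\mid\mathcal F_j\big]\le2.$$

Then $E\{(W_j^\phi)^{1/2}V\}=2\{\mathcal A_j(\phi)-\mathcal A_n(\phi)\}$. The Cauchy–Schwarz inequality and (3) give, for every $t>0$,

$$\big(E|W_n^\phi-W_j^\phi|\big)^2\le4E(W_j^\phi V)\le8t^{1/2}\{\mathcal A_j(\phi)-\mathcal A_n(\phi)\}+16t^{-\kappa}.$$

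Each $\mathcal A_j$ is continuous by Scheffé's lemma, and $\mathcal A_j(\phi_0)\to\mathcal A_\infty(\phi_0)$. Under (7), therefore,

$$E_0\big|\Lambda_n(\phi_n,\tau)-\Lambda_n(\phi_n,\tau_0)W_j^{\phi_n}\big|=E_{\phi_n,\tau_0}\big|W_n^{\phi_n}-W_j^{\phi_n}\big|$$

tends to zero as $n\to\infty$ and then $j\to\infty$. In the same iterated limit, $W_j^{\phi_n}\to W$ almost surely under $P_0$. Since $\Lambda_n(\phi_n,\tau_0)$ has mean one, the claim follows.

*Step 4: necessity of (7).* For a local sequence, Condition 2(a) and the argument for (3) give

$$P_{\phi_n,\tau_0}(F)\le2P_0(F)^{\kappa'}\qquad(F\in\mathcal F_n)$$

for some $\kappa'>0$. Under (6), the variable $\Lambda_n(\phi_n,\tau_0)(W_n^{\phi_n}-W_j^{\phi_n})$ tends to zero in $P_0$-probability in the iterated limit. It therefore does so under $P_{\phi_n,\tau_0}$.

Under that law $1/\Lambda_n(\phi_n,\tau_0)$ has mean one, so $W_n^{\phi_n}-W_j^{\phi_n}$ also tends to zero in probability. The square roots of both terms are bounded in $L^2$. Hence $\mathcal A_n(\phi_n)-\mathcal A_j(\phi_n)\to0$ in the iterated limit, which gives (7). ∎

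The factorization implies Stein's conjecture.

**Corollary 1.** *Assume Conditions 1 and 2 and (6). Let $(\hat\phi_n,\hat\tau_n)$ maximize $L_n$, and let $\tilde\phi_n$ maximize $L_n(\cdot,\tau_0)$.*

1. *We have $\log L_n(\tilde\phi_n,\tau_0)-\log L_n(\hat\phi_n,\tau_0)=o_p(1)$. The log likelihood ratio statistics for $\phi=\phi_0$, with $\tau$ known and with $\tau$ estimated, differ by $o_p(1)$.*
2. *Suppose $\phi_0$ is interior and the finite-dimensional laws of $u\mapsto\Lambda_n(\phi_0+\delta_nu,\tau_0)$ converge to those of a continuous process with an almost surely unique maximizer. Then $\delta_n^{-1}(\hat\phi_n-\tilde\phi_n)=o_p(1)$, and both normalized estimators converge in distribution to that maximizer.*

*The same conclusions hold if $\tau$ is fixed at any point of $\mathcal T$ instead of being estimated.*

*Proof.* By (6), $\sup_\tau\Lambda_n(\cdot,\tau)/\sup W$ differs uniformly by $o_p(1)$ from $\Lambda_n(\cdot,\tau_0)$. The latter equals one at $\phi_0$, so its maximum is at least one. This gives part 1.

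By Step 1, the local likelihood process and the two normalized estimators are jointly tight. In any subsequential limit both estimators maximize the limiting process, so they coincide. For fixed $\tau$, divide by $W(\tau)>0$ instead of $\sup W$. ∎

Since $\mathcal A_\infty\le\mathcal A_n\le\mathcal A_j$ for $j\le n$, continuity of each $\mathcal A_\infty(\cdot,\tau)$ at $\phi_0$ is sufficient for (7).

Exceptional points do occur. Let the $Y_k$ be independent $N(\phi+\tau\phi e^{-k\phi^2},1)$ variables, with $|\phi|,|\tau|\le1$ and $\tau_0=0$. Condition 1 holds because $\sum_k\phi^2e^{-2k\phi^2}\le1/2$, and Condition 2 holds with $\delta_n=n^{-1/2}$. However, $\mathcal A_\infty(0,\tau)=1$, whereas
$$\mathcal A_n(n^{-1/2},\tau)\to\exp\{-\tau^2(1-e^{-2})/16\}.$$
Thus (6) fails at $\phi_0=0$.

## 3 Stationary Gaussian Models

### 3.1 Setup

Let $s_1,s_2,\ldots$ be any distinct sites in a bounded set $D\subset\mathbb R^d$. We observe a mean zero stationary Gaussian field at these sites, possibly with independent Gaussian errors whose variance depends only on $\phi$.

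Let $f_0$ be the true spectral density and $\Sigma_n$ the true covariance matrix. Put $\xi=\Sigma_n^{-1/2}(Y_1,\ldots,Y_n)^{\mathrm T}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Formula (2) gives

$$H\{N(0,I),N(0,I+B)\}\le C\|B\|_F,\qquad-\log\mathcal A\{N(0,I),N(0,I+B)\}\ge\|B\|_F^2/C. \tag{9}$$

The second inequality holds when the eigenvalues of $I+B$ stay in a compact subset of $(0,\infty)$.

Call a positive spectral density $f$ *temperate* if $f(\omega)\le C(1+|\zeta|)^kf(\omega+\zeta)$ for some $k$ and all $\omega,\zeta$. This includes (1) and bounded multiplicative perturbations of it. It also allows the smoothness to depend on direction.

Let $T_n(v)=\Sigma_n^{-1/2}K\Sigma_n^{-1/2}$, where $K_{jl}=\int vf_0\,e^{i\omega\cdot(s_j-s_l)}d\omega$ and $v$ is even. Define

$$(Ux)(\omega)=f_0(\omega)^{1/2}\sum_{j\le n}(\Sigma_n^{-1/2}x)_j\,e^{i\omega\cdot s_j}.$$

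Then $U$ is a contraction into $L^2(\mathbb R^d)$, and $T_n(v)x=U^*(vUx)$ for bounded $v$. The next lemma is a form of the classical equivalence criterion of Skorokhod & Yadrenko (1973).

**Lemma 2.** *If $f_0$ is temperate, then $|(Ux)(\omega)|\le C|x|$ and $\|T_n(v)\|_F\le C\|v\|_{L^2}$. The constant depends only on $D$ and the temperateness constants.*

*Proof.* Choose a Schwartz function $\psi$ with $\int\psi(\zeta)e^{i\zeta\cdot s}d\zeta=1$ on $D$. Any sum $e(\omega)=\sum a_je^{i\omega\cdot s_j}$ satisfies $e(\omega)=\int\psi(\zeta)e(\omega+\zeta)d\zeta$. Temperateness and the Cauchy–Schwarz inequality give $f_0(\omega)|e(\omega)|^2\le C\int f_0|e|^2$. This is the first bound.

For an orthonormal basis $x_j$, it implies $\sum_j|(Ux_j)(\omega)|^2\le C$. Hence $\|T_n(v)\|_F^2\le\sum_j\|vUx_j\|_{L^2}^2\le C\int v^2$. ∎

We also need the behaviour of linear models when $\tau_0$ is known. Say that the model is *linear at $\tau_0$* if the following hold.

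* The set $\Phi\subset\mathbb R^p$ is compact and convex, and $\phi_0$ is interior.
* At $\tau_0$, the spectral density and the error variance are affine in $\phi$. They lie between fixed positive multiples of their true values.
* The parameter $\phi$ is microergodic along the design, meaning that $P_{\phi,\tau_0}\perp P_0$ for $\phi\ne\phi_0$.

Let $J_n$ be the Fisher information for $\phi$ with $\tau_0$ known, and put $u=J_n^{1/2}(\phi-\phi_0)$. Under $(\phi,\tau_0)$, the covariance of $\xi$ is $I+A$. Here $A=\sum u_jA_j$, with $\mathrm{tr}(A_j^2)=2$ and $\mathrm{tr}(A_jA_l)=0$ for $j\ne l$.

**Lemma 3.** *If the model is linear at $\tau_0$, then $J_n^{-1}\to0$, $\max_j\|A_j\|\to0$, and Condition 2(b) holds with $\delta_n=J_n^{-1/2}$. Uniformly in $\phi$,*

$$\log\Lambda_n(\phi,\tau_0)=u^{\mathrm T}V_n-k_n(u)+|u|^2o_p(1), \tag{10}$$

*where $V_n\to N(0,I)$ in distribution, $k_n(u)\ge|u|^2/C$, and $k_n(u)\to|u|^2/2$ uniformly on bounded sets.*

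*Proof.* For $x\ne0$, the information $x^{\mathrm T}J_nx$ is nondecreasing in $n$. If it were bounded, (9) would contradict $P_{\phi_0+tx,\tau_0}\perp P_0$ for small $t$. Dini's theorem on the unit sphere now gives $J_n^{-1}\to0$. Since $\|A\|\le C|\phi-\phi_0|$, we have $\|A_j\|\to0$. Condition 2(b) follows from (9).

Put $V_{n,j}=(\xi^{\mathrm T}A_j\xi-\mathrm{tr}A_j)/2$ and

$$k_n(u)=\tfrac12\,\mathrm{tr}\{\log(I+A)-A(I+A)^{-1}\}.$$

The claims about $k_n$ follow eigenvalue by eigenvalue. The limit of $V_n$ follows from Lyapunov's theorem after diagonalizing each linear combination of the $A_j$.

The remainder in (10) is exactly
$$-\tfrac12\sum_{j,l}u_ju_l(\xi^{\mathrm T}M_{jl}\xi-\mathrm{tr}M_{jl}),\qquad M_{jl}=A_j(I+A)^{-1}A_l.$$
As a function of $\phi$, the matrix $M_{jl}$ has Frobenius norm and Frobenius Lipschitz constant at most $C\|A_j\|\to0$. By hypercontractivity and (4), each centred quadratic form is $o_p(1)$ uniformly in $\phi$. ∎

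### 3.2 Parametric Models

**Condition 3.** The set $\mathcal T\subset\mathbb R^q$ is compact and convex. The spectral densities $f_{\phi,\tau}(\omega)$ are jointly continuous and are temperate with common constants. For some bounded $g\in L^2(\mathbb R^d)$,

$$|\log f_{\phi,\tau}(\omega)-\log f_{\phi,\tau'}(\omega)|\le|\tau-\tau'|^\alpha g(\omega).$$

For (1) with $d\le3$, this holds on compact parameter sets with $\phi=(\log c,\nu)$, $\tau=\rho$ and $g=C(1+|\omega|^2)^{-1}$. In particular, the smoothness may be unknown.

**Theorem 3.** *Condition 3 implies Condition 1 on every design. Suppose also that Condition 2 holds at an interior point $\phi_0$, and that the model with $\tau_0$ known is locally asymptotically normal there. That is, for each $u$,*
$$\log\Lambda_n(\phi_0+\delta_nu,\tau_0)=u^{\mathrm T}V_n-|u|^2/2+o_p(1),$$
*where $V_n\to N(0,I)$ in distribution. Then (6) holds, and $\delta_n^{-1}(\hat\phi_n-\phi_0)\to N(0,I)$ in distribution.*

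*Proof.* Apply Lemma 2 with $(\phi,\tau)$ in the role of the true parameter. By (9), $H(P^n_{\phi,\tau},P^n_{\phi,\tau'})\le C|\tau-\tau'|^\alpha$. Letting $n\to\infty$ and using Lemma 1 gives Condition 1.

To check (7), take a local sequence. By passing to subsequences, we may assume that its local coordinates converge. Let $M_n$ be the covariance of $\xi$ under $(\phi_n,\tau_0)$.

Up to a constant, $2\log\Lambda_n(\phi_n,\tau_0)$ is a sum of independent $\chi^2_1$ variables, weighted by the eigenvalues of $I-M_n^{-1}$. By assumption and equicontinuity, it has a normal limit. The weights are therefore bounded. If the largest in absolute value did not tend to zero, the normal limit would have a scaled $\chi_1^2$ law as a convolution factor, contrary to Cramér's decomposition theorem. Hence $\|M_n-I\|\to0$.

Fix $\tau$ and put $B_n(\phi)=T_n\{(f_{\phi,\tau}-f_{\phi,\tau_0})/f_0\}$. We claim that

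$$\|B_n(\phi_n)-B_n(\phi_0)\|_F\to0.$$

The contribution of frequencies $|\omega|\le R$ tends to zero, by continuity and Lemma 2. For the remaining part of $B_n(\phi_n)$, apply Lemma 2 at $(\phi_n,\tau_0)$ and use the boundedness of $\|M_n\|$. This gives the bound $C\|g1_{|\omega|>R}\|_{L^2}$. The same bound holds at $\phi_0$, and letting $R\to\infty$ proves the claim.

Now $\mathcal A_n(\phi_n,\tau)$ is the affinity of $N(0,I)$ and $N(0,I+B_n')$, where $B_n'=M_n^{-1/2}B_n(\phi_n)M_n^{-1/2}$. Since $\|B_n(\phi_0)\|_F$ is bounded, $\|B_n'-B_n(\phi_0)\|_F\to0$. Also $I+B_n(\phi_0)\ge I/C$. By (9) and the triangle inequality for $H$,
$$\mathcal A_n(\phi_n,\tau)-\mathcal A_n(\phi_0,\tau)\to0.$$
This proves (7), so Theorem 2 and Corollary 1 apply. ∎

For variance component models, all the asymptotic hypotheses can be verified.

**Corollary 2.** *Let $f_{\phi,\tau}=\sum_j\phi_jf_{j,\tau}$, where each family $f_{j,\tau}$ satisfies Condition 3. An error variance may be a further coordinate of $\phi$. Let $\Phi$ be a compact box in $(0,\infty)^p$, with $\phi_0$ interior. On every design along which $\phi$ is microergodic, (6) holds and $J_n^{1/2}(\hat\phi_n-\phi_0)\to N(0,I)$ in distribution.*

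*Proof.* The sum satisfies Condition 3, and all covariance matrices in the model lie between fixed multiples of $\Sigma_n$. Lemma 3 gives Condition 2(b) and local asymptotic normality.

By Lemma 2, $\|T_n\{(f_{j,\tau}-f_{j,\tau_0})/f_0\}\|_F\le C$. Hence (9) gives

$$H(P^n_{\phi,\tau},P^n_{\phi',\tau})\le C(|u-u'|+|\phi-\phi'|)\le C|u-u'|.$$

With Lemma 1, this is Condition 2(a). ∎

The case of one Matérn component without error is the limit law of Kaufman & Shaby (2013). For $d\le3$, the corollary covers any finite sum of Matérn components with distinct known smoothness parameters, ranges estimated over compact intervals, and a nugget. It assumes nothing about gaps, clustering or the rate at which information grows.

The first assertion of Theorem 3 also applies to latent fields. Consider the setting of Zhang (2004), with conditionally independent Poisson or binary responses at sites dense in a cube of dimension $d\le3$. Their means are a known, continuous, strictly increasing function of a Matérn field.

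Averaging responses along sites that converge to a point recovers the field there. The field in turn determines $(c,\nu)$ (Loh et al., 2021). By Lemma 1, the responses inherit Condition 1 on compact parameter boxes. Both cases of Theorem 1 therefore hold for $\phi=(c,\nu)$ and $\tau=\rho$, on every dense design.

### 3.3 An Infinite-Dimensional Nuisance Parameter

Kaufman & Shaby (2013) observed that their argument allows any data-dependent range in a compact interval. It uses only the fact that the covariance lies between two fixed ones. We now show that an envelope suffices even when there is no closed-form estimator and no monotonicity.

**Theorem 4.** *Let the spectral density be $f_\phi+\tau$, where $\tau$ ranges over an arbitrary set $\mathcal T$ of even measurable functions. Suppose that the model is linear at $\tau_0$, that $f_0=f_{\phi_0}+\tau_0$ is temperate, and that for some $g\in L^2(\mathbb R^d)$,*

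$$f_0/C\le f_\phi+\tau\le Cf_0,\qquad|\tau-\tau_0|\le gf_0\qquad(\phi\in\Phi,\ \tau\in\mathcal T).$$

*Let $\hat\phi_n(\tau)$ maximize $L_n(\cdot,\tau)$. Then, in outer probability,*

$$\sup_{\tau\in\mathcal T}\big|J_n^{1/2}\{\hat\phi_n(\tau)-\hat\phi_n(\tau_0)\}\big|\to0.$$

*Consequently $J_n^{1/2}\{\hat\phi_n(\hat\tau_n)-\phi_0\}\to N(0,I)$ in distribution for every data-dependent $\hat\tau_n\in\mathcal T$, including a joint maximum likelihood estimator.*

*Proof.* Under $(\phi,\tau)$, the covariance of $\xi$ is $I+A+B$, where $B=T_n(v)$ and $|v|\le g$. Write $\ell(A,B)$ for the log likelihood.

For $s,t\in[0,1]$, the matrix $I+sA+tB$ is a convex combination of four covariance matrices of the model. Its inverse $S$ is therefore uniformly bounded. Differentiating in $s$ and $t$ shows that the interaction $\mathcal I=\ell(A,B)-\ell(A,0)-\ell(0,B)+\ell(0,0)$ is

$$\mathcal I=\int_0^1\!\!\int_0^1\big\{\tfrac12\mathrm{tr}(SASB)-\langle SAS\xi,BS\xi\rangle\big\}\,ds\,dt. \tag{11}$$

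Put $|x|_g=\|gUx\|_{L^2}$. Lemma 2 and Minkowski's inequality give, for every vector $x$ and every nonrandom matrix $M$,

$$\|B\|_F\le C,\qquad|Bx|\le|x|_g,\qquad\big\||M\xi|_g\big\|_{L^m}\le C_m\|M\|. \tag{12}$$

The middle bound holds for all $\tau$ at once, so no chaining over $\tau$ is needed. All stochastic orders below are uniform in $\tau$, $s$ and $t$.

*A global bound.* The map $\phi\mapsto(I+A)^{-1}$ is Lipschitz in operator norm. By (12) and (4),
$$Q_n=\sup_\phi|(I+A)^{-1}\xi|_g=O_p(1).$$
With $S_0=(I+sA)^{-1}$ we have $S=S_0-tSBS_0$. Since $A$ commutes with $S_0$,

$$|BS\xi|\le CQ_n,\qquad|AS\xi|\le C|A\xi|+C\|A\|Q_n.$$

Moreover, $\|A\|\le\|A\|_F=2^{1/2}|u|$ and $E|A_j\xi|^2=2$. Thus (11) gives $|\mathcal I|\le|u|O_p(1)$ uniformly in $\phi$. By (10),

$$\ell(A,B)-\ell(0,B)\le|u|O_p(1)-\{1/C-o_p(1)\}|u|^2.$$

Hence the maximizing $u$ is $O_p(1)$, uniformly in $\tau$.

*A local bound.* Restrict $u$ to a bounded set, so that $\|A\|\to0$. The quantities $|A\xi|$ and $|B\xi|$ are $O_p(1)$. So is $|S\xi-\xi|$, which is at most $C(|A\xi|+|B\xi|)$. The quantities $|A^2\xi|$ and $|BA\xi|\le|A\xi|_g$ are $o_p(1)$.

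It follows that $|SAS\xi-A\xi|=o_p(1)$ and

$$\langle SAS\xi,BS\xi\rangle=\langle A\xi,B\xi\rangle+\langle BA\xi,S\xi-\xi\rangle+o_p(1)=\langle A\xi,B\xi\rangle+o_p(1).$$

Let $e_j(\omega)=\{E|(UA_j\xi)(\omega)|^2\}^{1/2}$. Lemma 2 gives

$$\sup_\tau|\langle A_j\xi,B\xi\rangle|\le\int g\,|UA_j\xi|\,|U\xi|,\qquad E\int g\,|UA_j\xi|\,|U\xi|\le C\int ge_j.$$

We have $\sup e_j\le C\|A_j\|\to0$ and $\int e_j^2\le2$. So $e_j\to0$ weakly in $L^2$, and $\int ge_j\to0$. The second term of (11) is therefore $o_p(1)$.

The same bound shows that $\mathrm{tr}(AB)=E\langle A\xi,B\xi\rangle\to0$ uniformly. Also
$$\|SAS-A\|_F\le C\|A\|(\|A\|_F+\|B\|_F)\to0,$$
so the first term of (11) tends to zero.

We conclude that $\ell(A,B)-\ell(0,B)=u^{\mathrm T}V_n-|u|^2/2+o_p(1)$ on bounded sets. Together with the global bound, this gives $J_n^{1/2}\{\hat\phi_n(\tau)-\phi_0\}=V_n+o_p(1)$ uniformly in $\tau$. ∎

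For example, let $d\le3$, and let $f_L$ and $f_U$ be (1) with $c=1$, known $\nu$, and ranges $\rho_L<\rho_U$. Consider all spectral densities

$$cf_L+\tau,\qquad0<c_L\le c\le c_U,\qquad0\le\tau\le c_U(f_U-f_L),$$

with or without an unknown nugget in a compact subinterval of $(0,\infty)$. This class contains every Matérn density with these bounds on $c$ and $\rho$, and $\tau$ need not even be continuous. Suppose that $c$ and any nugget are interior and microergodic. Maximizing the likelihood over the whole class then estimates them as well, to first order, as if $\tau$ were known.

### 3.4 A Counterexample

Condition 1 concerns the law of the entire sequence. It cannot be replaced by smoothness of the spectral density in $\tau$.

**Theorem 5.** *Let $f_*$ be a Matérn spectral density, let $s_1,s_2,\ldots$ be distinct sites in a bounded set, and let $r_n\to0$. There is a family*

$$f_{c,\tau}=cf_*\exp(v_\tau)\qquad(c>0,\ 0\le\tau\le1),$$

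*observed without error, with the following properties.*

1. *The map $\tau\mapsto v_\tau$ is infinitely differentiable into the bounded continuous radial functions with the supremum norm.*
2. *Two of the measures are equivalent if they have the same $c$, and orthogonal otherwise.*
3. *With $\tau_0$ known, the maximum likelihood estimator of $c$ is distributed as $c_0\chi_n^2/n$.*
4. *For every $(c_0,\tau_0)$, any joint maximum likelihood estimator satisfies*
$$\limsup_{n\to\infty}P_{c_0,\tau_0}\{|\log(\hat c_n/c_0)|>r_n\}=1.$$

The curve $v_\tau$ will visit models that look like a rescaling of the truth on the first $n$ sites. There it will offer enough spare directions to attract the maximum of the likelihood.

*Proof.* Let $\gamma_R(\omega)=\exp(-|\omega|^2/R^2)$, and let $\mathcal V$ be the linear span of these functions. We take every $v_\tau$ in $\mathcal V$. Property 3 is immediate. Lemma 2 and the Feldman–Hájek theorem give property 2. By equivalence and scale equivariance, it suffices to prove property 4 when the true spectral density is $f_*$.

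For $v\in\mathcal V$, let $\hat c_n(v)$ be the maximizing scale. Let $\ell_n(v)$ be the maximized log likelihood minus its value at $v=0$, and let $W(v)$ be the limiting likelihood ratio at $c=1$. We need three facts.

(i) Suppose two covariance matrices satisfy $e^{-\epsilon}\Sigma\le\Sigma'\le e^\epsilon\Sigma$. Then their values of $\log\hat c_n$ differ by at most $\epsilon$, and their values of $\ell_n$ differ by at most $n\epsilon$. This follows from the closed forms.

(ii) Let $\mathcal P\subset\mathcal V$ be the convex hull of a finite set containing $0$. Then, in probability,
$$\sup_{\mathcal P}|e^{\ell_n}-W|\to0,\qquad\sup\{|\log\hat c_n(v)|:v\in\mathcal P,\ \ell_n(v)\ge0\}\to0.$$
Indeed, (i) confines all the $\hat c_n(v)$ to a compact interval with probability tending to one. Corollary 2 and (8) then apply.

(iii) For each $N$, there are $w_1,\ldots,w_N\in\mathcal V$ of arbitrarily small supremum norm such that the joint law of the $\log W(w_i)$ is arbitrarily close, weakly, to that of independent $N(-1/2,1)$ variables.

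To prove (iii), let $T(v)$ be the analogue of $T_n(v)$ on the infinite-dimensional Hilbert space spanned by all the observations. As $R\to\infty$, $T(\gamma_R)$ increases to the identity. Its Hilbert–Schmidt norm is finite by Lemma 2, and it tends to infinity. We can therefore choose $t_R\to0$ so that $T(e^{t_R\gamma_R}-1)$ has squared Hilbert–Schmidt norm 2.

These operators tend to zero in operator norm, and hence weakly in the Hilbert–Schmidt space. Taking $R_1,\ldots,R_N$ successively large makes them nearly orthogonal. Put $w_i=t_{R_i}\gamma_{R_i}$. The expansion and central limit argument of Lemma 3 now give (iii).

We construct the curve on $[2^{-j},2^{-j+1}]$ inductively, as a closed polygon based at $0$. Put $n_0=1$. Let $\mathcal P$ be the convex hull of $0$ and the polygons already constructed. Make the following choices in order.

* Choose $M\ge1$ so that $\sup_{\mathcal P}\log W<M$ with probability greater than $1-1/j$.
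* Choose $N$ so that the maximum of $N$ independent $N(-1/2,1)$ variables exceeds $M+3$ with probability greater than $1-1/j$.
* Choose $0<\epsilon_j\le1/(2n_{j-1})$ so small that any polygon with $N+3$ edges and vertices of norm at most $2\epsilon_j$ can be traversed smoothly on this interval, with derivatives of orders $0,\ldots,j$ bounded by $2^{-j^2}$. The traversal is to be constant near each vertex.
* By (iii), choose $w_1,\ldots,w_N$ of norm at most $\epsilon_j$ so that $\max_i\log W(w_i)>M+3$ with probability greater than $1-1/j$. Let $\Gamma$ be the polygon through $0,w_1,\ldots,w_N,0$.
* By (ii), choose $n=n_j>n_{j-1}$ with $r_n<\epsilon_j/3$ so that, with probability at least $1-3/j$,

$$\sup_{\mathcal P}\ell_n<M,\qquad\max_\Gamma\ell_n>M+3,\qquad\sup_{w\in\Gamma,\ \ell_n(w)\ge0}|\log\hat c_n(w)|<\epsilon_j/3. \tag{13}$$

The $j$th polygon runs from $0$ to $\epsilon_j\gamma_R$, around $\epsilon_j\gamma_R+\Gamma$, and back to $0$. It remains to choose $R$.

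As $R\to\infty$, the $n_j\times n_j$ covariance matrix for $w+t\epsilon_j\gamma_R$ tends to $e^{t\epsilon_j}$ times that for $w$. The convergence is uniform over $w\in\Gamma$ and $t\in[0,1]$. By (i), for large $R$ and all data,

$$|\ell_{n_j}(w+t\epsilon_j\gamma_R)-\ell_{n_j}(w)|\le1,\qquad\big|\log\hat c_{n_j}(w+\epsilon_j\gamma_R)+\epsilon_j-\log\hat c_{n_j}(w)\big|\le\epsilon_j/3.$$

Fix such an $R$. After completing the induction, put $v_0=0$. The derivative bounds give property 1.

Now consider the event (13) at sample size $n_j$. On earlier polygons, $\ell_n<M$. On the two connecting edges of the $j$th polygon, $\ell_n\le1$. On all later polygons, $\ell_n\le1$ by (i). On $\epsilon_j\gamma_R+\Gamma$, the maximum exceeds $M+2$.

Every global maximizer is therefore of the form $\epsilon_j\gamma_R+w$, with $w\in\Gamma$ and $\ell_n(w)\ge0$. At such a point, $\log\hat c_n<-\epsilon_j/3<-r_n$. This proves property 4. ∎

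Case 1 of Theorem 1 applies to this family. With any proper prior, the posterior for $c$ behaves as if $\tau$ were known, at almost every $c_0$. The failure is caused by maximizing over $\tau$.

## 4 Discussion

Theorems 2 and 3 reduce Stein's conjecture to properties of the models with $\tau$ known. They do not establish those properties. Among spatial models, we have verified Condition 2 only when the covariance is linear in $\phi$. For unknown smoothness or anisotropy it remains a hypothesis. The explicit results of Castruccio (2026) for such parameters on regular designs are not contained in ours. Theorem 1 does not need Condition 2, but it concerns normalized likelihoods and not their maximizers.

Our results give no rate for the factorization. Step 3 in the proof of Theorem 2 uses an initial block of observations that holds nearly all the information about $\tau$, and this block must be negligible for $\phi$ relative to the full sample. When the range is short, such a block may be very large. The asymptotic equivalence of fixing and estimating $\tau$ is thus compatible with the poor finite-sample performance of fixed ranges found by Kaufman & Shaby (2013).

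Finally, the family in Theorem 5 is constructed for a given design, and the failure is proved along a subsequence. It is infinitely differentiable but not analytic in $\tau$. We have not determined how badly the joint estimator can behave in analytic families, or whether Theorem 4 extends to unknown smoothness.
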